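\documentclass[aps,pre,twocolumn,showkeys]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{result}{Result}
\newcommand{\ext}{\mathrm{ext}}

\begin{document}

\title{Resolution limit of recursive modularity optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a network with $L$ links, modularity optimization may merge
well-defined modules with fewer than $\sqrt{L/2}$ internal links
[Fortunato and Barth\'elemy, PNAS {\bf 104}, 36 (2007)]. A common remedy
is to optimize again inside each module found, and to repeat. We
determine how much is gained by $k$ generations of exact optimization,
for cliques in which every node has few external links. In any network,
two such cliques with $l$ links each, one of them attached by a single
link, are separated if $l$ exceeds a scale asymptotic to
$\frac12(2L)^{1/(k+1)}$. For every fixed $k$, both the exponent and the
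constant are best possible. In networks made of identical cliques of this
kind, with a fixed size of at least nine nodes, $(1+o(1))\ln L/\ln\ln L$
generations always resolve almost all the cliques, while
$(1-o(1))\ln L/\ln\ln L$ generations may resolve none. The usual ring of
cliques needs only $O(\ln\ln L)$. Choosing the Reichardt--Bornholdt
resolution parameter freely in every module does not improve the exponent
$1/(k+1)$, as long as no clique is to be broken.
\end{abstract}

\keywords{Networks, community structure, modularity, resolution limit}
\maketitle

\section{Introduction}

The communities of a network are groups of nodes with many links among
themselves and few to the outside (see~\cite{review} for a survey). They
are very often sought by maximizing the \textit{modularity} of Newman and
Girvan~\cite{NG}. Fortunato and Barth\'elemy~\cite{FB} showed that this
method has a resolution limit: in a network with $L$ links, it can merge
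two cliques joined by one link when each has fewer than $\sqrt{L/2}$
internal links.

A single optimization is by now well understood. The resolution parameter
of Reichardt and Bornholdt~\cite{RB} shifts the limit~\cite{Kumpula}, but
there are networks on which no value of it avoids both merging small
communities and splitting large ones~\cite{LF}. Quality functions without
such a limit form a narrow class~\cite{Traag}. Louf, McDiarmid and
Skerman~\cite{LMS} proved that whether a connected component is split is
decided by comparing its share of the links with its expansion constant.

Much less is known about the remedy suggested, with reservations, in
Ref.~\cite{FB}: treat each module as a network of its own and optimize
again. Ruan and Zhang~\cite{RZ} made this into a recursive algorithm.
Granell, G\'omez and Arenas~\cite{GGA} combined recursion with a tunable
resolution, and Zhang and Moore~\cite{ZM} combined it with message
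passing. These works support the recursion by numerical tests. Li et
al.~\cite{Li} analyzed the exact recursion on a ring of cliques and
proved that it keeps the cliques whole. We know of no earlier
determination of the resolution limit that remains after two or more
generations.

In this paper we find this limit, for exact optimization and for cliques
in which every node has few external links. Since one optimization
reaches the scale $L^{1/2}$, one might expect the following ones to reach
$L^{1/4}$, $L^{1/8}$, and so on. We will show that the true worst-case
sequence is $L^{1/2},L^{1/3},L^{1/4},\dots$. More precisely, let $\mu$ be
the ratio between the external and the internal degree of a clique. For
fixed $k$ and $\mu\to0$, the largest number of internal links for which
the clique can still share a module with another of its size after $k$
generations is asymptotically $\mu^kL$. In a network of identical cliques
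whose external degree also tends to infinity, the largest size at which
\textit{all} of them can be unresolved is asymptotically $(\mu/k)^kL$.
For identical cliques of fixed size, with at least nine nodes, the
worst-case number of generations needed to resolve almost all of them is
asymptotically $\ln L/\ln\ln L$. In each case we prove a general bound
and build networks that attain it.

Section~\ref{sec2} defines the recursion and gives a condition under
which a group of nodes is not cut. In Section~\ref{sec3} we derive the
limit for a pair of cliques in an arbitrary network. In
Section~\ref{sec4} we look for the smallest network in which all cliques
stay unresolved. Section~\ref{sec5} treats a tunable resolution. We
discuss some consequences in Section~\ref{sec6} and conclude in
Section~\ref{sec7}.

\section{Modularity and its generations}
\label{sec2}

All networks are simple, undirected and unweighted. We write $d(A)$ for
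the total degree of a set of nodes $A$, and $e(A,B)$ for the number of
links between disjoint sets $A$ and $B$. The modularity of a partition is
\begin{equation}
Q=\sum_{S}\Big[\frac{l_S}{L}-\gamma\Big(\frac{d(S)}{2L}\Big)^2\Big],
\end{equation}
where $l_S$ is the number of links inside the module $S$ and $\gamma>0$
is the resolution parameter~\cite{RB}. We take $\gamma=1$ everywhere
except in Section~\ref{sec5}.

Generation $0$ has one module, the whole network. Generation $j+1$ is
obtained by replacing each module of generation $j$ with a partition of
maximal modularity of the subgraph it induces. Modules without links are
left alone. Ties may be broken in any way, and our statements hold for
all such choices. The subgraph being optimized is called the
\textit{host}. Degrees are measured in the host, and $V$ denotes its
total degree.

Maximizing $Q$ in a host is the same as minimizing
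\begin{equation}
E=\#\{\text{links between modules}\}+\frac{\lambda}{2}\sum_S d(S)^2,
\label{cost}
\end{equation}
where $\lambda=\gamma/V$. An optimal partition cannot be improved by
merging two modules or by splitting one. This gives the familiar
conditions~\cite{RB,FB}
\begin{equation}
e(X,Y)\le\lambda\, d(X)\,d(Y)
\label{merge}
\end{equation}
if $X$ and $Y$ are different modules, and
\begin{equation}
e(X,Y)\ge\lambda\, d(X)\,d(Y)
\label{split}
\end{equation}
if $X$ and $Y$ are disjoint and $X\cup Y$ is a module. In particular, in
a host without isolated nodes every module is connected.

We also need to know when a set $B$ with $d(B)>0$ stays inside one
module. For $A\subseteq B$ let $A'=B\setminus A$, and let $\ext(A)$ be
the number of links from $A$ to nodes outside $B$. Suppose that an
optimal partition cuts $B$ into two or more pieces $A_i=B\cap S_i$, where
the $S_i$ are modules. Choose an index $i$ with probability
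$x_i=d(A_i)/d(B)$ and move all of $B$ into $S_i$.

This move has three effects. First, the $\frac12\sum_ie(A_i,A_i')$ links
between the pieces cease to be cut. Second, the expected number of newly
cut links is at most
\[
\sum_i\ext(A_i)(1-x_i)=\sum_i\ext(A_i')\,x_i .
\]
Third, in $\sum_Sd(S)^2$ the cross term
$2\sum_id(A_i)\,d(S_i\setminus B)$ keeps its value on average, so the
expected increase of this sum is
\[
d(B)^2-\sum_id(A_i)^2=\sum_id(A_i)\,d(A_i').
\]
The expected change of $E$ cannot be negative. Hence \textit{if an
optimal partition cuts $B$, then one of the pieces $A$ satisfies}
\begin{equation}
\begin{split}
e(A,A')\le{}&\frac{\ext(A)\,d(A')+\ext(A')\,d(A)}{d(B)}\\
&+\frac{d(A)\,d(A')}{V}.
\end{split}
\label{piece}
\end{equation}

Let us apply this to a clique $K_m$. We always take $m\ge5$ and write
$v=m(m-1)=2l$ for its internal degree. We call the clique \textit{crisp}
if each of its nodes has at most $(m+1)/6$ external links. One external
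link per node is thus always allowed, and a crisp clique stays crisp in
every host that contains it.

Let $B$ be a crisp $K_m$ in a host that contains another $K_m$ disjoint
from it. Put $\sigma=(m+1)/6$ and $\Delta=m-1+\sigma$, and let $A$ have
$a$ nodes, with $0<a<m$. We have $\ext(A)\le(\sigma/\Delta)\,d(A)$, and
likewise for $A'$. Since $xy/(x+y)$ increases in both variables,
\[
\frac{d(A)\,d(A')}{d(B)}\le\frac{\Delta\,a(m-a)}{m}.
\]
The second clique gives $V\ge d(B)+v$, so that
$d(B)/V\le\Delta/(\Delta+m-1)$. The right-hand side of Eq.~(\ref{piece})
is therefore at most $a(m-a)/m$ times
\[
2\sigma+\frac{\Delta^2}{\Delta+m-1}
=3\sigma+\frac{(m-1)^2}{2(m-1)+\sigma}<m .
\]
The left-hand side equals $a(m-a)$, so Eq.~(\ref{piece}) fails. We
conclude:

\smallskip
\noindent(I) \textit{A crisp $K_m$ is not cut by any optimal partition of
a host that contains a second, disjoint $K_m$.}
\smallskip

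A host that consists of a single clique is not cut either, by
Eq.~(\ref{merge}). Property (I) extends to arbitrary hosts what was shown
for the ring in Ref.~\cite{Li}.

In our examples we will mostly specify only the number of links between
each pair of cliques. Suppose that each clique, of size $m$ say, is to
receive at most $m^2/20$ external links. Insert the links one at a time,
and call a node full when it has $\lfloor(m+1)/6\rfloor\ge m/10$ of them.
At most half of the nodes of a clique can be full. Two cliques of sizes
$m\le m'$ thus always offer at least $mm'/4$ pairs of nodes that are not
full. At most $m^2/20$ of these pairs are already linked, so the next
link can be placed. Hence:

\smallskip
\noindent(II) \textit{If every clique is to receive at most $m^2/20$
external links, $m$ being its size, the links can be placed so that the
network is simple and all cliques are crisp.}

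\section{The resolution limit after $k$ generations}
\label{sec3}

Consider a network with $L$ links that contains two disjoint crisp
cliques $C$ and $C'$ of $m$ nodes. Nothing is assumed about the rest of
the network. Let $C$ have at most $b\ge1$ external links, and define
\begin{equation}
\mu=\frac{b}{v}=\frac{b}{2l}.
\end{equation}
We assume $\mu\le1/2$.

Suppose that a module $S_k$ of generation $k$ meets both cliques, and let
$S_0\supseteq\dots\supseteq S_k$ be the chain of modules leading to it.
By (I) and induction, every $S_j$ contains both cliques entirely. Let
$W_j$ be the total degree of $S_j\setminus C$ in the subgraph induced by
$S_j$. In the host $S_{j-1}$ we have $V=W_{j-1}+d(C)$ and
$d(S_j\setminus C)\ge W_j$. Equation~(\ref{split}), with $X=C$ and
$Y=S_j\setminus C$, then gives
\[
W_j\le\frac{b\,[W_{j-1}+d(C)]}{d(C)}\le\mu W_{j-1}+b .
\]
Now $W_0\le2L$, and $W_k\ge v$ because $S_k$ contains $C'$. It follows
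that
\[
v\le2L\mu^k+\frac{b}{1-\mu}\le2L\mu^k+2\mu v .
\]
The cliques are therefore in different modules of generation $k$ whenever
\begin{equation}
(1-2\mu)\,l>\mu^kL .
\label{upper}
\end{equation}

This argument only says that each generation shrinks the module around
$C$ by a factor of about $\mu$. We now build a network in which every
generation is that slow. Let $\mu\le1/300$.

The network has levels $i=0,\dots,k$. Level $i$ consists of two cliques
$P_i$ and $P_i'$ with $m_i$ nodes and internal degree $v_i=m_i(m_i-1)$.
They are joined by a bundle of $b_i=\lceil\mu v_i\rceil$ links. For
$i<k$, a bundle of $3b_i$ links joins $P_i'$ to $P_{i+1}'$. The cliques
and the bundles thus form a tree. We take $m_0=m$, $C=P_0$ and $C'=P_0'$,
so that $C$ has exactly $b$ external links.

Let $G_j$ be the subgraph formed by the levels $0,\dots,j$, and let $U_j$
be twice its number of links plus $3b_j$. This is the total degree of
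$G_j$ in any $G_i$ with $i>j$. For $j\ge1$ we choose $m_j$ as the
smallest integer such that
\begin{equation}
2v_j\ge\Big(1+\frac1\mu\Big)(U_{j-1}-v).
\label{choice}
\end{equation}
The $v_j$ increase, so $\mu v_j\ge1$ and $b_j\le2\mu v_j$. Every clique
of level $j$ has at most $7b_j\le14\mu v_j$ external links, and by (II)
we can make all cliques crisp.

We have $U_0=2v+5b$ and
\[
U_j=U_{j-1}+3b_{j-1}+2v_j+5b_j .
\]
Since $3b_{j-1}\le U_{j-1}\le2(U_{j-1}-v)\le4\mu v_j$, we obtain
\begin{equation}
U_j\le(2+18\mu)\,v_j\le3v_j\qquad(j\ge0).
\label{Ubound}
\end{equation}

Take now an optimal partition of the host $G_j$, with $j\ge1$. Here
$2v_j<V\le3v_j$. Each clique has a twin, so by (I) none is cut, and the
modules are subtrees. No module contains both $P_{j-1}'$ and $P_j'$.
Indeed, Eq.~(\ref{split}) at the bundle between them would require
$3b_{j-1}\ge v_{j-1}v_j/V\ge v_{j-1}/3$, whereas
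$3b_{j-1}\le6\mu v_{j-1}$. So $G_{j-1}$ is a union of modules.

Suppose that a bundle of $G_{j-1}$ joins two different modules $X$ and
$Y$. Since $d(X)\ge v$, Eq.~(\ref{choice}) gives
\[
\frac{d(Y)}{V}<\frac{U_{j-1}-v}{2v_j}\le\frac{\mu}{1+\mu}.
\]
If the bundle joins $P_i$ to $P_i'$, we may take $X=P_i$, and then
$d(X)=v_i+b_i\le b_i(1+\mu)/\mu$. If it joins $P_i'$ to $P_{i+1}'$, we
may take $X$ inside $G_i$, and then $d(X)\le U_i\le3b_i/\mu$. In both
cases $d(X)d(Y)/V$ is smaller than the number of links in the bundle,
which contradicts Eq.~(\ref{merge}). Hence $G_{j-1}$ is a single module.
Each generation removes one level, and $C\cup C'$ is a module of
generation $k$.

It remains to count the links. For $j\ge1$, Eq.~(\ref{choice}) gives
$m_j^2\ge v/(2\mu)\ge1/(2\mu^2)$. As $m_j$ is minimal, the two sides of
Eq.~(\ref{choice}) differ by a factor of at most
$m_j/(m_j-2)\le1/(1-4\mu)$. With Eq.~(\ref{Ubound}) this yields
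\[
\frac{\mu\,U_j}{U_{j-1}-v}\le\frac{(1+\mu)(1+9\mu)}{1-4\mu}\le1+15\mu .
\]
Finally $2L\le U_k$ and $U_0-v=2l(1+5\mu)$, so that
\begin{equation}
\mu^kL\le(1+21\mu)^k\,l .
\label{lower}
\end{equation}
We have proved the following.

\begin{result}
\label{r1}
Let $C$ and $C'$ be disjoint crisp cliques with $l$ internal links each,
let $C$ have at most $b$ external links, and let $\mu=b/(2l)\le1/2$. In
every network satisfying Eq.~(\ref{upper}), no module of generation $k$
meets both cliques. Conversely, for all $m$, $b$ and $k\ge1$ with
$\mu\le1/300$, there is a connected network of crisp cliques satisfying
Eq.~(\ref{lower}) in which $C\cup C'$ is a module of generation $k$.
\end{result}

For fixed $k$ and $\mu\to0$ the two bounds meet at $l=\mu^kL$. If $C$ is
attached by a single link, then $\mu=1/(2l)$ and the resolution limit is
asymptotically
\begin{equation}
l_R^{(k)}=\tfrac12\,(2L)^{1/(k+1)} .
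\label{limit}
\end{equation}
For $k=1$ this is the scale $\sqrt{L/2}$ of Ref.~\cite{FB}.

\section{The least resolvable network}
\label{sec4}

In the network just built, the unresolved pair is a tiny part of the
whole, and the cliques have very different sizes. We now ask how long
\textit{all} the communities can stay hidden when they are identical. We
first derive a bound for every such network, and then design networks
that attain it.

\subsection{A general bound}

Let the nodes be partitioned into $n$ crisp cliques $K_m$, each with at
most $b$ external links. By crispness we may assume $\mu=b/v\le1/4$, and
we put $\nu=\mu(1+\mu)<1/2$. By (I) and the remark after it, no clique is
ever cut. A clique is \textit{resolved} at generation $k$ if it is a
module of that generation. Let $f_k$ be the fraction of cliques that are
not.

For a clique $C$ and $0\le j\le k$, let $n_j=n_j(C)$ be the number of
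cliques in its module of generation $j$, and set $n_{k+1}=1$. Let $S$ be
a module of generation $j$, with $1\le j\le k$. It was found in a host
with $V\le(1+\mu)\,v\,n_{j-1}$. By Eq.~(\ref{split}), every union $T$ of
$t$ of its cliques satisfies
\begin{equation}
e(T,S\setminus T)\ge\frac{v\,t\,(n_j-t)}{(1+\mu)\,n_{j-1}} .
\label{expand}
\end{equation}

We sum this over the modules $T$ of generation $j+1$, or over single
cliques if $j=k$, and then over $j$. As in other analyses of recursive
cuts~\cite{KVV}, the point is that a link is cut at only one level. Each
link between cliques is therefore counted at most twice, the left-hand
sides add up to at most $nb$, and
\begin{equation}
\sum_C\sum_{j=1}^k\frac{n_j-n_{j+1}}{n_{j-1}}\le\nu\,n .
\label{budget}
\end{equation}

If $C$ is unresolved, then $n_j\ge2$ for all $j\le k$.
Equation~(\ref{expand}) with $t=1$ then gives
$n_j\le2(n_j-1)\le2\nu\,n_{j-1}$. The product of the $k$ terms of $C$ in
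Eq.~(\ref{budget}) is consequently
\[
\frac{n_k-1}{n}\prod_{j=1}^{k-1}\Big(1-\frac{n_{j+1}}{n_j}\Big)
\ge\frac{(1-2\nu)^k}{n}.
\]
By the inequality between arithmetic and geometric means, their sum is at
least $k(1-2\nu)\,n^{-1/k}$. The terms of the resolved cliques are
nonnegative, and we arrive at the following bound.

\begin{result}
\label{r2}
In every network made of $n$ crisp cliques $K_m$, each with at most
$b=\mu v$ external links, $\mu\le1/4$, and for every $k\ge1$,
\begin{equation}
f_k\le\frac{\nu}{1-2\nu}\,\frac{n^{1/k}}{k},\qquad\nu=\mu(1+\mu).
\label{fraction}
\end{equation}
\end{result}

For small $\mu$, hiding all cliques thus requires about $(k/\mu)^k$ of
them. The proof also suggests how to reach this number. Each clique
should divide its external links equally among $k$ levels, and each level
should be as hard to cut as its number of links permits.

\subsection{Nested expanders}

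Call a symmetric nonnegative integer matrix an \textit{$\eta$-expander}
of degree $\rho$ if its rows sum to $\rho$ and its eigenvalues on the
vectors of zero sum have modulus at most $\eta\rho$. Let $T$ be such a
matrix, of order $N$, and let $\chi_S$ be the indicator vector of a set
$S$. Separating $\chi_S$ into a constant part and a part of zero sum
gives the standard estimates~\cite{HLW}
\begin{align}
\chi_S\cdot T\chi_S&\le\rho\,|S|\,(\eta+|S|/N),\label{mix1}\\
\chi_S\cdot T(1-\chi_S)&\ge(1-\eta)\,\rho\,|S|(N-|S|)/N.\label{mix2}
\end{align}
A tensor product of two $\eta$-expanders, with $\eta\le1$, is an
$\eta$-expander, because eigenvalues multiply.

The one external theorem we use is that of
Friedman~\cite{Friedman,Bordenave}. It implies that for every even
$z\ge4$ and every $\epsilon>0$, and for all sufficiently large $N$, there
is a simple $z$-regular graph on $N$ nodes whose nontrivial eigenvalues
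have modulus at most $2\sqrt{z-1}+\epsilon$. Fix $\eta\le1/50$ and an
even $z\ge4/\eta^2$. There is then a number $q_0\ge1/\eta$ such that
simple graphs that are $\eta$-expanders of degree $z$ exist for every
order $N\ge q_0$.

Our networks are assembled from \textit{units}, which are groups of nodes
that no optimal partition cuts. We first study one generation. Let the
host consist of $q\ge q_0$ \textit{blocks} of $p$ units each, all units
having the same total degree $w$. We make three assumptions.

\begin{enumerate}
\item Any $a$ units of a block have at least $h\,a(p-a)/p$ links to the
rest of that block.
\item The numbers of links between units of different blocks are the
entries of $T=t\,X\otimes Y$, with $t$ a positive integer. Here $X$ and
$Y$ are $\eta$-expanders of degree $z$ and of orders $q$ and $p$, and $X$
is a simple graph. The degree $\rho=tz^2$ of $T$ is at most $2h$.
\item The ratio $\theta=w/(qh)$ satisfies $14\eta<\theta<1-6\eta$.
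\end{enumerate}

We claim that the blocks form the only optimal partition. For a nonempty
set $S$ of units, let $\partial S$ be the number of links leaving it, and
put
\[
F(S)=\partial S+\frac{w|S|^2}{pq}-\Big(\rho+\frac wq\Big)|S| .
\]
By Eq.~(\ref{cost}), $2E$ equals $\sum_SF(S)$ plus a constant. Since $F$
vanishes on blocks, it is enough to show that $F(S)>0$ for every other
$S$.

Let $y_i$ be the fraction of block $i$ that lies in $S$, and put
$s=\sum_iy_i$ and $y=\max_iy_i$. Then $|S|=ps$, and
\[
\partial S\ge hp\sum_iy_i(1-y_i)+\rho|S|-\chi_S\cdot T\chi_S .
\]
Using $\sum_iy_i(1-y_i)\ge s(1-y)$, we find
\begin{equation}
\frac{F(S)}{hps}\ge(1-\theta)(1-y)+\theta(s-y)-\Gamma,
\label{F}
\end{equation}
where $\Gamma=\chi_S\cdot T\chi_S/(hps)$.

If $s\le1/2$, Eq.~(\ref{mix1}) gives $\Gamma\le2(\eta+s/q)\le3\eta$. The
first term on the right of Eq.~(\ref{F}) exceeds $3\eta$, so $F(S)>0$.

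If $s>1/2$, choose a block with $y_i=y$ and let $S'$ be the part of $S$
outside it, so that $|S'|=p(s-y)$. The matrix $T$ has no links inside
this block, and each unit of $S'$ sends at most $tz\le\eta\rho$ links
into it. Applying Eq.~(\ref{mix1}) to $S'$, we get
\[
\chi_S\cdot T\chi_S\le\rho\,|S'|\,(3\eta+s/q).
\]
Hence $\Gamma\le2(s-y)(3\eta/s+1/q)\le14\eta(s-y)$. By Eq.~(\ref{F}),
$F(S)>0$ unless $s=y=1$, that is, unless $S$ is a block. This proves the
claim.

We now stack $k$ such levels. Let every unit have internal degree $u$,
and let $r$ be a positive multiple of $z^2$ with
\begin{equation}
(k+1)\,r\le\eta u,\qquad u/(2r)\ge q_0 .
\label{cond}
\end{equation}
Let $H_0$ consist of two units joined by $r$ links. For $1\le j\le k$,
let $H_j$ consist of $q_j$ copies of $H_{j-1}$, joined as in
assumption~2, where
\[
q_1=\Big\lceil\frac{(1+10\eta)u}{2r}\Big\rceil,\quad
q_j=\Big\lceil\frac{(1+10\eta)u}{r}\Big\rceil\ \ (j\ge2).
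\]
We take $\rho=r$ for $j<k$. The top level serves only to make the network
connected, and there we take $\rho=z^2$. For $j=1$ the matrix $Y$ has
order two and all its entries equal $z/2$. All the other expanders have
order at least $q_0$, so they exist.

In the host $H_j$, assumption~1 holds with $h=2r$ if $j=1$. If $j\ge2$ it
holds with $h=(1-\eta)r$, by Eq.~(\ref{mix2}) applied to the top level of
$H_{j-1}$. In both cases $\rho\le2h$. All units have the same total
degree $w$, and $u\le w\le(1+\eta)u$ by Eq.~(\ref{cond}). Therefore
\[
\frac{1}{1+11\eta}\le\theta\le\frac{1+\eta}{(1+10\eta)(1-\eta)},
\]
which implies assumption~3 because $\eta\le1/50$.

So, \textit{provided that no unit is cut in the hosts $H_1,\dots,H_k$,
the modules of generation $j\le k$ of $H_k$ are the copies of $H_{k-j}$.}
Each unit of $H_k$ has $kr+z^2$ external links, and the number of units
is
\begin{equation}
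2q_1\cdots q_k\le\big[(1+11\eta)\,u/r\big]^k .
\label{units}
\end{equation}

\subsection{Two choices of units}

First let the units be cliques $K_m$, so that $u=v$. Fix $k$ and $\eta$,
and let $r$ be the largest multiple of $z^2$ with $kr+z^2\le b$. If $b$
is large enough, then $r\ge(1-\eta)b/k$. If $\mu$ is small enough, then
Eq.~(\ref{cond}) holds and (II) makes the cliques crisp. By (I) no unit
is cut. Equation~(\ref{units}) gives
\[
n\le\Big(\frac{1+11\eta}{1-\eta}\Big)^k\Big(\frac k\mu\Big)^k .
\]
Since $\eta$ can be as small as we like, the constant in
Eq.~(\ref{fraction}) cannot be improved for $\mu\to0$.

\begin{result}
\label{r3}
Fix $k\ge1$ and $\delta>0$. If $b$ is large enough and $\mu=b/v$ is small
enough, there is a connected network of $n\le(1+\delta)(k/\mu)^k$ crisp
cliques $K_m$, each with at most $b$ external links, in which $f_k=1$.
\end{result}

As $L=nl\,[1+O(\mu)]$, Results~\ref{r2} and~\ref{r3} place the limit for
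hiding all cliques at $l=(\mu/k)^kL$.

This construction spends links of every clique on every level, so it
cannot go arbitrarily deep with cliques of fixed size. To do that, we let
many cliques share the work. Take $\eta=1/50$, $r=z^2$, $g=(k+1)z^2$ and
$m\ge9$. A unit now consists of $g$ cliques $K_m$, joined according to a
simple $8$-regular graph whose nontrivial eigenvalues have modulus at
most $5.4$. Since $2\sqrt7<5.4$, such a graph exists for every $k$ if the
constant $z$ is large enough.

We attach the $g$ external links of a unit to its $g$ cliques, one to
each. Every clique then has nine external links. We place them on
distinct nodes, so the network is simple and the cliques are crisp. The
internal degree of a unit is $u=g(v+8)$, with $v+8\ge80$. Hence
Eq.~(\ref{cond}) holds as soon as $km^2$ exceeds an absolute constant.

We must check that a unit $B$ is not cut in a host $H_j$ with $j\ge1$. By
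(I), a piece $A$ of $B$ would consist of $a$ whole cliques, with $0<a<g$.
Equation~(\ref{mix2}) gives
\[
e(A,A')\ge2.6\,a(g-a)/g .
\]
On the other hand, $\ext(A)\le a$ and $\ext(A')\le g-a$, and every clique
has total degree $v+8$ or $v+9$. The host has at least
$2q_1\ge u/r=(k+1)(v+8)$ units, so $V\ge2g(v+8)^2$. The right-hand side
of Eq.~(\ref{piece}) is thus at most
\[
\Big[2\cdot\frac{81}{80}+\frac12\Big(\frac{81}{80}\Big)^2\Big]
\frac{a(g-a)}{g}<2.6\,\frac{a(g-a)}{g},
\]
and $B$ is not cut. Finally, $(1+11\eta)u/r\le3km^2$, and
Eq.~(\ref{units}) bounds the size of the network.

\begin{result}
\label{r4}
There is an absolute constant $\kappa$ with the following property. For
all $m\ge9$ and $k\ge1$ with $km^2\ge\kappa$, there is a connected
network of $n\le\kappa k\,(3km^2)^k$ cliques $K_m$ in which $f_k=1$. Each
clique has nine external links, on distinct nodes.
\end{result}

\section{Tuning the resolution}
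\label{sec5}

One could hope to accelerate the recursion by choosing a different
$\gamma$ in each module. We allow any such choice, even one made with
full knowledge of the true communities. We only require that no clique be
cut, since later generations could not repair the damage. For one
generation, the obstacle is the conflict between large and small
communities found in Ref.~\cite{LF}. We now show that this conflict can
be renewed at every generation.

Let $\mu=b/v\le1/40$. Consider a path of cliques $P_0,\dots,P_{k+1}$,
where $P_i$ has $m_i$ nodes and internal degree $v_i$, and is joined to
$P_{i+1}$ by $c_i$ links. For $i\le k$, let $d_i$ be the total degree of
$P_i$ in the whole network, and put
\[
D_i=d_0+\dots+d_i,\qquad R_i=D_i/c_i .
\]
We take $m_0=m_1=m$ and $c_0=c_1=b$, so that $R_0=1/\mu+1$ and
$R_1=2/\mu+3$. For $1\le i\le k$ we let $m_{i+1}$ be the smallest integer
with
\begin{equation}
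(m_{i+1}-1)^2>R_iD_i ,
\label{path}
\end{equation}
and, if $i<k$, we put $c_{i+1}=D_i$. Each $P_i$ has at most $2\mu v_i$
external links, so by (II) we can make all cliques crisp. Moreover,
\begin{equation}
R_i\ge\frac{d_i}{c_i}\ge R_{i-1}+1\qquad(1\le i\le k).
\label{mono}
\end{equation}
For $i=1$ this follows from $d_1=v+2b$. For $i\ge2$ it follows from
$d_i\ge v_i+c_i$ and $v_i>R_{i-1}c_i$.

Let the host be $P_0\cup\dots\cup P_t$, with $t\ge2$. Take any $\gamma>0$
and an optimal partition that cuts no clique. Its modules are intervals
of the path. Equation~(\ref{split}), applied to one node of $P_t$ and the
rest of its module, gives $\lambda(m_t-1)^2\le1$. By Eq.~(\ref{path}),
\begin{equation}
\lambda D_{t-1}<1/R_{t-1}.
\label{lam}
\end{equation}

Suppose that the first module is $P_0\cup\dots\cup P_{s-1}$ with
$1\le s\le t-1$, and let $Y$ be the next one. Equation~(\ref{merge})
requires
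\begin{equation}
\lambda\,d(Y)\ge1/R_{s-1}.
\label{need}
\end{equation}
If $Y$ does not contain $P_t$, then $d(Y)\le D_{t-1}$, and
Eq.~(\ref{need}) contradicts Eqs.~(\ref{mono}) and~(\ref{lam}). If $Y$
contains $P_t$, put $Y'=Y\setminus P_s$. Equations~(\ref{split})
and~(\ref{mono}) give
\[
\lambda\,d(Y')\le\frac{c_s}{d_s}\le\frac{1}{R_{s-1}+1}.
\]
Also $d(Y')\ge v_{s+1}>R_{s-1}d_s$, so that
$d(Y)<d(Y')(1+1/R_{s-1})$. Together these again contradict
Eq.~(\ref{need}).

The first module therefore contains $P_0,\dots,P_{t-1}$. It loses at most
one clique per generation, and after $k$ generations it still contains
$P_0$ and $P_1$.

To count the links, note that $R_i\le D_i$. The minimality of $m_{i+1}$
then gives
\[
v_{i+1}\le(\sqrt{R_iD_i}+1)(\sqrt{R_iD_i}+2)\le(R_i+4)D_i .
\]
For $1\le i<k$ it follows that
\[
D_{i+1}=D_i+c_i+v_{i+1}+c_{i+1}\le(R_i+7)D_i,
\]
and so $R_{i+1}\le R_i+7$. In the same way $2L\le(R_k+7)D_k$. Since
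$D_1\le3v$ and $R_i+7\le2/\mu+10k$ for $i\le k$, we obtain the following.

\begin{result}
\label{r5}
Let $k\ge1$ and $\mu=b/v\le1/40$. There is a connected network of crisp
cliques with
\begin{equation}
L\le3l\,(2/\mu+10k)^k
\end{equation}
that contains two cliques $K_m$, with $b$ and $2b$ external links, for
which the following holds. Whatever values $\gamma>0$ are used in the
different modules, either some clique of the network is cut within $k$
generations, or the two cliques are in the same module of generation $k$.
\end{result}

For $b=1$ and fixed $k$ we have $L=O(l^{k+1})$. Tuning $\gamma$ may thus
change the constant in Eq.~(\ref{limit}), but it cannot improve the
exponent without cutting cliques.

\section{Consequences}
\label{sec6}

Let us first compare our networks with the usual test case, a ring of $n$
crisp cliques $K_m$ joined by single links. There every module is an
interval. If it has $n_j\ge2$ cliques, we cut it as evenly as possible in
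Eq.~(\ref{expand}). The left-hand side is at most $2$, while
$t(n_j-t)\ge2n_j^2/9$ and $v/(1+\mu)\ge18$. Hence $n_j^2\le n_{j-1}$, and
all cliques are resolved once $k>\log_2\log_2n$.

The worst case is much slower. Fix $m\ge9$ and $\epsilon>0$, and let
$L\to\infty$. If $k\ge(1+\epsilon)\ln L/\ln\ln L$, then
$n^{1/k}\le(\ln L)^{1/(1+\epsilon)}=o(k)$. By Result~\ref{r2}, $f_k\to0$
uniformly over all networks made of crisp cliques $K_m$. On the other
hand, the networks of Result~\ref{r4} have $f_k=1$ and
$\ln L\le k\ln k+O(k)$. Thus
\begin{equation}
k^\star=(1+o(1))\,\frac{\ln L}{\ln\ln L}
\end{equation}
is both the number of generations after which almost all cliques are sure
to be resolved, and the number for which all of them may stay hidden. The
leading constant does not depend on $m$.

A few cliques can be delayed longer still. By Result~\ref{r1}, for fixed
$m$ and $b$ with $\mu\le1/300$, the worst-case number of generations
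needed to separate one pair is of order $\ln L$. Table~\ref{tab1}
collects these findings.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
unresolved & size $l$ & generations\\
\hline\hline
one pair & $\mu^kL$ & $\Theta(\ln L)$\\
all identical cliques & $(\mu/k)^kL$ & $\ln L/\ln\ln L$\\
one pair, tuned $\gamma$ & $\ge\frac13(\mu/2)^kL$ &
$\ge\ln L/\ln\ln L$\\
\hline
\end{tabular}
\caption{\label{tab1} Worst cases for crisp cliques, to leading order.
The middle column is for fixed $k$ and $\mu\to0$, with $b\to\infty$ in
the second row. The last column is for fixed cliques and $L\to\infty$,
with $\mu\le1/300$, $m\ge9$ and $\mu\le1/40$ in the three rows
respectively. In the last row no clique may be cut.}
\end{center}
\end{table}

To give an idea of the numbers, take $L=2{,}464{,}630$, the size of the
recommendation network~\cite{CNM} discussed in Ref.~\cite{FB}. The scale
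of Eq.~(\ref{limit}) is about $1110$, $85$, $24$ and $11$ links for
$k=1,2,3,4$. By Eq.~(\ref{upper}), six generations separate two crisp
cliques $K_5$ with two external links each, whatever the rest of the
network is.

The examples also bear on which modules deserve a second look.
Reference~\cite{FB} argued that modules far larger than $\sqrt L$ are
unlikely to hide substructures, because these would have to be very
fuzzy. How fuzzy they must be depends on the module's share of the links,
not on its absolute size. In Section~\ref{sec3}, the first-generation
module $G_{k-1}$ holds more than $\mu L/2$ links, a fixed fraction of the
network as $k\to\infty$. Yet it consists entirely of cliques whose
external degree is at most $14\mu$ times their internal degree.

\section{Conclusions}
\label{sec7}

We have determined how far the resolution limit for crisp cliques is
lowered by repeating the exact optimization of modularity inside its own
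modules. For a clique attached by a single link, $k$ generations replace
$\sqrt{L/2}$ with $\frac12(2L)^{1/(k+1)}$, and for fixed $k$ this is
asymptotically exact. No fixed number of generations removes the
dependence on the size of the network.

The reason is that an optimal module only has to be hard to cut in
proportion to its share of the host. A clique can therefore be carried
along while its module shrinks by a mere factor $\mu$ per generation. If
all cliques are to be carried along, their external links must be shared
among the $k$ levels. The factor then becomes $\mu/k$, which leads to the
depth $\ln L/\ln\ln L$.

Our guarantees concern crisp cliques and exact optima. They do not cover
sparse communities or heuristic optimizers. For a tunable resolution we
have proved only a lower bound, and only for the parameter of
Ref.~\cite{RB}; the exact constant in that case remains open.

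\end{document}
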